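\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remarks}[theorem]{Remarks}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathds R}
\newcommand{\Z}{\mathds Z}
\newcommand{\1}{\mathds 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\title{\bf\Large The Exact Rate of Blackwell Prediction\\ for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lerche proved that a generalisation of Blackwell's prediction algorithm converges almost surely on every sequence with $d$ categories. We determine the exact speed. In the worst case the algorithm obeys the integral test of planar Brownian motion, for every $d$. It also satisfies finite-sample bounds which are asymptotically sharp and uniform in $d$. A shifted algorithm obeys the test of linear Brownian motion, and no prediction procedure does better.
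\end{abstract}

\section{Introduction and Background}

An arbitrary sequence $x_1,x_2,\dots$ in $D=\{0,\dots,d-1\}$, $d\ge2$, is revealed term by term. Before seeing $x_{n+1}$ we make a randomised guess $Y_{n+1}$. Let $\overline x_n\in\R^d$ be the empirical distribution of the first $n$ outcomes and $\overline\gamma_n$ the proportion of them which were guessed correctly. The aim is to do as well as the best constant guess, that is, to bring $\overline\gamma_n$ up to $\max_l\overline x_n^{(l)}$.

Lerche \cite{Lerche} represents the state by the point $v_n=\overline x_n+\overline\gamma_n\1_d$, where $\1_d=(1,\dots,1)$. With $\Sigma_{d-1}$ the probability simplex, this point lies in the prism $V_d=\{q+\gamma\1_d\mid q\in\Sigma_{d-1},\,0\le\gamma\le1\}$. The target is
\[
\cS_d=\{q+\gamma\1_d\in V_d\mid \gamma\ge\max_l q^{(l)}\}.
\]
Continuing work with Sarkar \cite{LS}, he constructs the \emph{generalized Blackwell algorithm}. His main theorem, derived from Blackwell's approachability theorem \cite{Blackwell}, says that $\dist(v_n,\cS_d)\to0$ almost surely for every sequence.

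Some rates follow from the general theory. Blackwell's argument gives $E\dist(v_n,\cS_d)^2\le(d-1)/n$. Exponential bounds such as \cite[Corollary 1.5]{Perchet} give the almost sure order $\sqrt{d\log\log n/n}$. Kwon and Perchet \cite{KP} showed that another algorithm, tuned to the horizon $n$, keeps the expectation of $\max_l\overline x_n^{(l)}-\overline\gamma_n$ below $1/\sqrt n$ for all $d$. These results identify neither the exact speed in Lerche's theorem nor the best speed which any procedure can reach.

We find both. Put $\sigma^2=(d-1)/d$. For the generalized Blackwell algorithm we show that, for every sequence, almost surely
\begin{equation}\label{eq:intro}
\limsup_{n\to\infty}\frac{n\dist(v_n,\cS_d)^2/\sigma^2-2\log\log n}{\log\log\log n}\le4,
\end{equation}
with equality when the categories occur in cyclic order. We then construct an algorithm for which $4$ becomes $3$, and prove that no procedure can guarantee less than $3$. These statements are special cases of integral tests which decide every monotone boundary. To our knowledge the tests are new even for $d=2$. Behind \eqref{eq:intro} lies an explicit supermartingale. It also gives sharp bounds for finite $n$, among them $E\dist(v_n,\cS_d)^2\le2\sigma^2/n<2/n$, and it extends Lerche's theorem to infinitely many categories.

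Section \ref{sec:2} describes the two procedures. Section \ref{sec:3} states the results, recalls the classical theorems we need, and gives the proofs.

Several ingredients have a history. In suitable coordinates Lerche's rule is the (unconditional) regret matching of Hart and Mas-Colell \cite{HM}. The boundary in Theorem \ref{th:1} is the normal mixture boundary of Robbins and Siegmund \cite{RS}, in dimension two. Bessel limits of Markov chains go back to Lamperti \cite{Lamperti}. See \cite{CFR} for a strong approximation of transient walks, and \cite{Urn} for an urn which moves like our process for $d=2$ during a run of equal outcomes. The use of random outcomes for lower bounds is standard \cite{CL}.

Components of vectors carry superscripts, and $e_0,\dots,e_{d-1}$ are the unit vectors. We write $w^+$ for the componentwise positive part and $|w|$ for the Euclidean norm. Further $\omega=\1_d/\sqrt d$ and $\ell(t)=\log\log(t+16)$. The letter $C$ denotes positive constants which depend only on $d$ and may change from line to line. In almost sure statements the constant in $O(\cdot)$ may be random.

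\section{The Construction of the Two Prediction Procedures}\label{sec:2}

\subsection{The Prism in Regret Coordinates}

Let $R_n=n(\overline x_n-\overline\gamma_n\1_d)\in\Z^d$ and $\rho_n=|R_n^+|$. Thus $R_n^{(l)}$ is the regret against the constant guess $l$. We have $R_0=0$ and
\begin{equation}\label{eq:step}
R_{n+1}=R_n+e_j-\1_{\{Y_{n+1}=j\}}\1_d,\qquad j=x_{n+1}.
\end{equation}
Let $\Lambda$ be the reflection in the hyperplane through $e_0,\dots,e_{d-1}$. Then $\Lambda(q+\gamma\1_d)=q-\gamma\1_d$ for $q\in\Sigma_{d-1}$.

\begin{lemma}
For $v\in V_d$ we have $\dist(v,\cS_d)=|\Lambda(v)^+|$. In particular $\dist(v_n,\cS_d)=\rho_n/n$.
\end{lemma}

\begin{proof}
The set $\Lambda(\cS_d)$ is the part of $\Lambda(V_d)$ in the orthant $(-\infty,0]^d$. The point of this orthant nearest to $\Lambda(v)$ is $\Lambda(v)-\Lambda(v)^+$, so it suffices to show that this point lies in $\Lambda(V_d)$. Let $v=q+\gamma\1_d$ and $\epsilon=\frac1d\sum_l(q^{(l)}-\gamma)^+$. The point equals $q'-\gamma'\1_d$ with $q'^{(l)}=\min(q^{(l)},\gamma)+\epsilon$ and $\gamma'=\gamma+\epsilon$. Here $q'\in\Sigma_{d-1}$ and $0\le\gamma'\le1$.
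\end{proof}

\subsection{The Randomisation Rules}

The rule of \cite{Lerche} uses the hyperplanes $E_l=\{\gamma=q^{(l)}\}$, which meet in $s=\frac2d\1_d$. For $v\notin\cS_d$ let $J=\{l\mid\gamma\le q^{(l)}\}$ index those on or below which $v$ lies.\footnote{We follow the geometric description in \cite{Lerche}. In the inequalities printed there, $\langle v-n_l,n_l\rangle$ should be read as $\langle v-s,n_l\rangle=\gamma-q^{(l)}$.} The distribution of the next guess is the point where the affine hull of $s$, $v$ and $\{e_l\mid l\notin J\}$ meets that of $\{e_l\mid l\in J\}$. Since $\Lambda$ fixes the $e_l$ and sends $s$ to $0$, this point is the probability vector proportional to $\Lambda(v)^+$. On the boundary of $\cS_d$ the guess is uniform on $\{l\mid v\in E_l\}$. The rule therefore takes the following form.

\begin{definition}
The \emph{generalized Blackwell algorithm} draws $Y_{n+1}$ with probabilities proportional to $R_n^+$. If $R_n^+=0$, it draws uniformly from $\{l\mid R_n^{(l)}=0\}$.
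\end{definition}

The new procedure first moves $R_n$ along the diagonal.

\begin{definition}
Let $b_n=\sigma\sqrt{2(n+1)\ell(n)}$, and let $y_n$ be the real solution of
\begin{equation}\label{eq:y}
|(R_n+y\omega)^+|+(d-1)y=b_n .
\end{equation}
Put $w_n=R_n+y_n\omega$. The \emph{shifted Blackwell algorithm} draws $Y_{n+1}$ with probabilities proportional to $w_n^+$. If $w_n^+=0$, it draws uniformly from $D$.
\end{definition}

\begin{Remarks}\label{rem:2}\leavevmode
\begin{enumerate}[1)]
\item By \eqref{eq:step} the coordinate with index $Y_{n+1}$ does not change in step $n+1$. Hence the first algorithm always has $\max_lR_n^{(l)}\ge0$ and is well defined.
\item The left side of \eqref{eq:y} is $1$-Lipschitz in $R_n$, and it increases in $y$ with slope between $d-1$ and $d$. So $y_n$ exists and is unique.
\item Let $\cF_n$ be generated by $x_1,\dots,x_{n+1}$ and $Y_1,\dots,Y_n$. Our upper bounds use only that $Y_{n+1}$ has the prescribed distribution given $\cF_n$. They remain true if the outcomes are chosen in reaction to earlier guesses.
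\end{enumerate}
\end{Remarks}

\section{The Convergence Results}\label{sec:3}

\subsection{Main Results}

We call $0,1,\dots,d-1,0,1,\dots,d-1,\dots$ the \emph{cyclic sequence}.

\begin{theorem}\label{th:1}
Apply the generalized Blackwell algorithm to any sequence in $D$. For all $a>0$ and $0<\alpha<1$,
\begin{equation}\label{eq:cross}
P\Big(\rho_n^2\ge2\sigma^2(n+a)\log\frac{n+a}{a\alpha}\ \text{ for some }n\Big)\le\alpha .
\end{equation}
For all $n\ge1$ and $0<\theta<1$,
\begin{equation}\label{eq:mgf}
E\exp\Big(\frac{\theta n\dist(v_n,\cS_d)^2}{2\sigma^2}\Big)\le\frac1{1-\theta},
\qquad nE\dist(v_n,\cS_d)^2\le2\sigma^2 .
\end{equation}
For the cyclic sequence the left sides converge to the right sides, as $a\to\infty$ in \eqref{eq:cross} and as $n\to\infty$ in \eqref{eq:mgf}.
\end{theorem}

From now on $\varphi:[1,\infty)\to[1,\infty)$ is continuous, nondecreasing and unbounded. Put
\begin{align*}
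I_k(\varphi)&=\int_1^\infty\varphi(t)^k\exp(-\varphi(t)^2/2)\,\frac{dt}t,\qquad k=1,2,\\
A_\varphi&=\big\{\dist(v_n,\cS_d)>\sigma\varphi(n)/\sqrt n\ \text{ for infinitely many }n\big\}.
\end{align*}

\begin{theorem}\label{th:2}
For the generalized Blackwell algorithm the following holds.
\begin{enumerate}[\rm a)]
\item If $I_2(\varphi)<\infty$, then $P(A_\varphi)=0$ for every sequence.
\item If $I_2(\varphi)=\infty$, then $P(A_\varphi)=1$ for the cyclic sequence.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:3}\leavevmode
\begin{enumerate}[\rm a)]
\item If $I_1(\varphi)<\infty$, then the shifted Blackwell algorithm has $P(A_\varphi)=0$ for every sequence.
\item If $I_1(\varphi)=\infty$, then every prediction procedure has $P(A_\varphi)=1$ for some sequence, and in fact for almost every sequence under the uniform product measure.
\end{enumerate}
\end{theorem}

\begin{Remarks}\leavevmode
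\begin{enumerate}[1)]
\item If $\varphi(t)^2=2\log\log t+c\log\log\log t$ for large $t$, then $I_k(\varphi)<\infty$ exactly when $c>k+2$. This gives the constants $4$ and $3$ of the introduction. Lerche's algorithm is thus optimal in the leading term but not in the next. The shifted algorithm does not depend on $\varphi$, so it attains every attainable boundary.
\item The proof of the upper bounds in Theorems \ref{th:1} and \ref{th:2} uses $d$ only to bound the number of positive coordinates of $R_n$, and it allows any guess when $R_n^+=0$. So $d$ may be replaced by the number of categories which occur, if this is at least two. For countably infinite $D$ the bounds hold with $\sigma=1$ and with $\rho_n/n$ as the distance.
\item Since $\max_l\overline x_n^{(l)}-\overline\gamma_n\le\rho_n/n$, we also obtain upper bounds for the ordinary regret. Our optimality statements concern the distance in Lerche's theorem.
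\end{enumerate}
\end{Remarks}

\subsection{The Brownian Integral Tests}

Let $X_1$ be a standard linear Brownian motion and $X_2$ the norm of a standard planar Brownian motion, both started at $0$. The following theorem is classical, see \cite[Sections 1.8 and 4.12]{IM}.

\begin{theorem}[Kolmogorov; Dvoretzky and Erd\H os]\label{th:K}
For $k=1,2$, the probability that $X_k(t)>\sqrt t\,\varphi(t)$ for arbitrarily large $t$ is $0$ if $I_k(\varphi)<\infty$ and $1$ otherwise.
\end{theorem}

\begin{lemma}\label{lem:test}
Let $k\in\{1,2\}$ and $\psi=\min(\varphi,2\sqrt\ell)$.
\begin{enumerate}[\rm a)]
\item If $I_k(\varphi)<\infty$, then $\varphi^2-2\ell\to\infty$ and $\sum_m\psi(2^m)^k\exp(-\psi(2^m)^2/2)<\infty$.
\item If $I_k(\varphi)=\infty$, then almost surely $X_k(n)>\sqrt n\,\varphi(n)+n^{2/5}$ for infinitely many integers $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The function $g(z)=z^k\exp(-z^2/2)$ decreases for $z\ge2$. Integration over $[\sqrt t,t]$ shows that $g(\varphi(t))\log t$ is bounded, which gives the first claim. Moreover $I_k(\psi)\le I_k(\varphi)+I_k(2\sqrt\ell)<\infty$, and the second claim follows by monotonicity.

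b) The function $\varphi+1/\varphi$ is nondecreasing and has $I_k=\infty$ as well. By Theorem \ref{th:K}, $X_k(t)>\sqrt t\,\varphi(t)+\sqrt t/\varphi(t)$ for arbitrarily large $t$. At such times eventually $\varphi(t)\le\log t$, by the law of the iterated logarithm. Take $n=\lfloor t\rfloor$ and use that $X_k(t)-X_k(n)=O(\log n)$ almost surely.
\end{proof}

We also need the Skorokhod--Strassen embedding \cite[Theorem A.1]{HH}. Let $M$ be a martingale with $M_0=0$ and bounded increments, and let $\langle M\rangle$ be its predictable quadratic variation in its natural filtration. Then on a suitable probability space $M_n=B(\tau_n)$, where $B$ is a standard Brownian motion and $\tau_n-\langle M\rangle_n$ is a martingale whose increments have uniformly bounded second moments.

\begin{lemma}\label{lem:embed}
If moreover $\langle M\rangle_n=\sigma^2n+O(n^{3/5})$ almost surely, then $M_{\lfloor t\rfloor}=\sigma W(t)+O(t^{1/3})$ almost surely for a standard Brownian motion $W$.
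\end{lemma}

\begin{proof}
A martingale whose increments have uniformly bounded second moments is $o(n^{3/5})$ almost surely, by the $L^2$ convergence theorem and Kronecker's lemma. Hence $\tau_{\lfloor t\rfloor}=\sigma^2t+O(t^{3/5})$. The increments of $B$ over subintervals of $[0,2t]$ of length $O(t^{3/5})$ are almost surely $O(t^{3/10}\sqrt{\log t})$. Take $W(t)=B(\sigma^2t)/\sigma$.
\end{proof}

\subsection{Proof of the Main Results}

The theorems rest on three facts, which are proved afterwards.

\medskip\noindent\textbf{Fact 1.} For the generalized Blackwell algorithm and each $a>0$, the process
\[
\frac a{n+a}\exp\Big(\frac{\rho_n^2}{2\sigma^2(n+a)}\Big)
\]
is dominated by a supermartingale with initial value $1$.

\medskip\noindent\textbf{Fact 2.} For this algorithm and the cyclic sequence, on a suitable probability space, $\rho_n=\sigma X_2(n)+O(n^{1/3})$ almost surely.

\medskip\noindent\textbf{Fact 3.} For the shifted algorithm there are processes $H_n$ and $Q_n$ with the following properties.
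\begin{enumerate}[a)]
\item $\rho_n\le\max(b_n,H_n)$.
\item Almost surely $Q_n\le\sigma^2n+Cn^{3/4}$ for all large $n$.
\item For each $0<\lambda\le1$, the process
\[
\tfrac12\exp\Big(\lambda H_n-\tfrac12\lambda^2Q_n-C\lambda\sqrt{n/\ell(n)}-C\lambda^3n\Big)
\]
is dominated by a supermartingale with initial value at most $1$.
\end{enumerate}

We use Ville's inequality: a nonnegative supermartingale with initial value at most $1$ reaches the level $1/\alpha$ with probability at most $\alpha$.

\begin{proof}[Proof of Theorem \ref{th:1}]
Fact 1 and Ville's inequality give \eqref{eq:cross}. Taking expectations in Fact 1 with $n/(n+a)=\theta$ gives the first bound in \eqref{eq:mgf}. The second follows from $\exp(z)\ge1+z$ as $\theta\downarrow0$.

For the cyclic sequence, Fact 2 shows that $\rho_n^2/(2\sigma^2n)$ converges in law to a standard exponential variable. Fatou's lemma then gives the limits in \eqref{eq:mgf}. Also $\rho_{\lfloor at\rfloor}/(\sigma\sqrt a)$ converges in law to $X_2(t)$ as $a\to\infty$, uniformly on compact intervals. The process $(1+t)^{-1}\exp\big(X_2(t)^2/(2+2t)\big)$ is the standard normal mixture of the exponential martingales of planar Brownian motion. It is a continuous martingale which starts at $1$ and tends to $0$. So the probability that it exceeds $1/\alpha$ before time $t_0$ tends to $\alpha$ as $t_0\to\infty$. By the portmanteau theorem the left side of \eqref{eq:cross} has lower limit at least $\alpha$.
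\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
a) Let $N=2^m$, write $\psi$ for the value $\psi(N)$ from Lemma \ref{lem:test}, and put $a=N/\psi^2$. Suppose that $\rho_n>\sigma\sqrt n\,\varphi(n)$ for some $n\in[N,2N]$. Since $\varphi(n)\ge\psi$ and $n/(n+a)\ge1-\psi^{-2}$, the process in Fact 1 is then at least $(2\psi^2+1)^{-1}\exp((\psi^2-1)/2)$. This has probability at most $C\psi^2\exp(-\psi^2/2)$. Now apply Lemma \ref{lem:test}\,a) and the Borel--Cantelli lemma.

b) This follows from Fact 2 and Lemma \ref{lem:test}\,b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
a) Let $N=2^m$ be large and again write $\psi=\psi(N)\le2\sqrt{\ell(N)}$. Cover $[N,2N]$ by at most $\lceil\psi\rceil$ intervals $[t,t+t/\psi]$ with $N\le t\le2N$. For one such interval take $\lambda=\psi/(\sigma\sqrt t)$. On it $\lambda\sqrt{n/\ell(n)}$, $\lambda^3n$ and $\lambda^2n^{3/4}$ are bounded by $C$. Suppose that some $n$ in the interval satisfies both $H_n>\sigma\psi\sqrt n$ and the bound of Fact 3\,b). Then the logarithm of the process in Fact 3\,c) is at least
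\[
\psi^2\Big(\sqrt{n/t}-\frac n{2t}\Big)-C
=\frac{\psi^2}2-\frac{\psi^2}2\big(\sqrt{n/t}-1\big)^2-C\ge\frac{\psi^2}2-\frac18-C .
\]
So the probability that $[N,2N]$ contains such an $n$ is at most $C\psi\exp(-\psi^2/2)$. This is summable over $m$ by Lemma \ref{lem:test}\,a). With Fact 3\,b) it follows that almost surely $H_n\le\sigma\sqrt n\,\varphi(n)$ for all large $n$. Since $\varphi^2-2\ell\to\infty$, the same bound holds for $b_n$. Fact 3\,a) completes the proof.

b) Let the outcomes be independent, uniform on $D$, and independent of the randomisation. For any procedure the indicators $\1_{\{Y_n=x_n\}}$ are then independent with mean $1/d$. Hence
\[
M_n=\langle R_n,\omega\rangle=(n-dn\overline\gamma_n)/\sqrt d
\]
is a random walk with bounded, centred increments of variance $\sigma^2$. As $\rho_n\ge M_n$, Lemmas \ref{lem:embed} and \ref{lem:test}\,b) show that $A_\varphi$ has probability one. Fubini's theorem gives the assertion.
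\end{proof}

\subsection{Proof of Fact 1}

Put $\delta=1/(d-1)$ and $\beta=1+\delta=1/\sigma^2$. For infinite $D$ take $\delta=0$. For an integer vector $R$ let $T_i=\sum_l(R^{(l)}-i)^+$, $i\ge0$. For $L>T_0$ define
\[
F(R,L)=\frac1{L-T_0}\prod_{i\ge1}\frac{L+\delta T_i}{L-T_i}.
\]
Only finitely many factors differ from $1$. Each factor is nondecreasing in $R$ and nonincreasing in $L$. For $R=R_n$ we have $T_0\le n$. So $aF(R_n,n+a)$ is well defined, and it starts at $1$. Fact 1 follows from the next two lemmas.

\begin{lemma}
$L\,F(R,L)\ge\exp\big(\beta|R^+|^2/(2L)\big)$.
\end{lemma}

\begin{proof}
On $[0,1)$ the function $\log\frac{1+\delta z}{1-z}$ has derivative $\beta/((1+\delta z)(1-z))\ge\beta$, because $\delta\le1$. Also $\sum_{i\ge1}T_i=(|R^+|^2-T_0)/2$. Therefore
\[
\log(LF)\ge\frac{T_0}L+\frac\beta{2L}\big(|R^+|^2-T_0\big)\ge\frac{\beta|R^+|^2}{2L},
\]
as $\beta\le2$.
\end{proof}

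\begin{lemma}
$F(R_n,n+a)$ is a supermartingale.
\end{lemma}

\begin{proof}
Condition on $\cF_n$. Write $R=R_n$, $L=n+a$, $j=x_{n+1}$, $r=R^{(j)}$ and $F=F(R,L)$. The next value is $F'=F(R+e_j,L+1)$ after a wrong guess and $F''=F(R+e_j-\1_d,L+1)$ after a correct one. Adding $e_j$ raises $T_i$ by one for $0\le i\le r$ and leaves the other $T_i$ unchanged. If $r\le0$, this gives $F''\le F'\le F$, and the distribution of the guess does not matter.

Let $r\ge1$. The guess is then correct with probability $r/T_0$. Put $K=L+\delta T_1+\beta$. The difference $T_{i-1}-T_i$ counts the coordinates of $R$ which are at least $i$, so $\delta(T_{i-1}-T_i)\le\beta$. Consequently
\begin{equation}\label{eq:K}
L+\delta T_i\ge K-\beta i\quad(i\ge1),\qquad K\ge L+\delta T_0>\beta T_0\ge\beta r .
\end{equation}
In passing from $F$ to $F'$, the denominators $L-T_i$ with $i\le r$ stay the same, and the factors with $i>r$ do not increase. Hence
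\[
\frac{F'}F\le\prod_{i=1}^r\Big(1+\frac\beta{L+\delta T_i}\Big)
\le\prod_{i=1}^r\frac{K-\beta(i-1)}{K-\beta i}=\frac K{K-\beta r}.
\]
Subtracting $\1_d$ from a vector replaces each of its sums $T_i$ by $T_{i+1}$. This gives
\[
\frac{F''}{F'}=\frac{(L+1)-(T_0+1)}{(L+1)+\delta(T_1+1)}=\frac{L-T_0}K\le1-\frac{\beta T_0}K,
\]
where the last step uses \eqref{eq:K}. Altogether
\[
\Big(1-\frac r{T_0}\Big)F'+\frac r{T_0}F''\le F'\Big(1-\frac{\beta r}K\Big)\le F .\qedhere
\]
\end{proof}

\subsection{Proof of Fact 2}

After $t$ complete cycles $R_{dt}=Z_t\1_d$, where $Z_t\ge0$ by Remark \ref{rem:2}\,1). The process $Z$ is a Markov chain with bounded increments and $Z_0=0$. Let $\mu(z)$ be the mean of its increment from the state $z$.

\begin{lemma}\label{lem:drift}
The increment from $z$ has variance $\sigma^2+O(1/(1+z))$. There is a constant $c>0$ with
\[
\mu(z)\ge\frac{\sigma^2}{2(z+c)}\quad(z\ge0),\qquad \mu(z)\le\frac{\sigma^2}{2(z-c)}\quad(z>c).
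\]
\end{lemma}

\begin{proof}
The increment is $1$ minus the number of correct guesses in the cycle. After $j$ steps of the cycle, $0\le j<d$, the first $j$ coordinates of the regret vector equal $r+1$ and the others equal $r$, for some $r\in[z-d,z]$. The next outcome is $j$. It is guessed with probability $1/d$ if $j=0$, and with probability $r^+/(dr^++j)<1/d$ if $j\ge1$. Thus $\mu(z)>0$ for all $z$.

As $z\to\infty$ these conditional probabilities equal $1/d-j/(d^2z)+O(z^{-2})$, whatever happened earlier in the cycle. Summing over $j$ gives $\mu(z)=\sigma^2/(2z)+O(z^{-2})$. So both bounds hold for large $c$. Moreover the $d$ success indicators are within total variation distance $O(1/z)$ of independent indicators with mean $1/d$, whose sum has variance $\sigma^2$.
\end{proof}

The martingale $M_t=Z_t-\sum_{m<t}\mu(Z_m)$ has bounded increments and generates the same filtration as $Z$. Almost surely $M_t=O(t^{3/5})$. Fact 1 gives $Z_t=O(t^{3/5})$, because a positive supermartingale is almost surely bounded. By Lemma \ref{lem:drift},
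\[
\sum_{m<t}\frac1{1+Z_m}\le C(Z_t-M_t)=O(t^{3/5}),
\]
and hence $\langle M\rangle_t=\sigma^2t+O(t^{3/5})$. Take $W$ from Lemma \ref{lem:embed}, and let $X$ be the two-dimensional Bessel process driven by it:
\[
X(t)=W(t)+\int_0^t\frac{du}{2X(u)} .
\]
This process exists as a strong solution, is positive for $t>0$, and has the law of $X_2$ \cite[Chapter XI, \S1]{RY}. Define
\[
G(t)=\int_0^t\Big(\frac\sigma{2X(u)}-\mu(Z_{\lfloor u\rfloor})\Big)du .
\]
By Lemma \ref{lem:embed},
\[
\epsilon(t):=\sup_{u\le t}\big|\sigma X(u)-Z_{\lfloor u\rfloor}-G(u)\big|=O(t^{1/3}).
\]
Let $0<u\le t$. If $G(u)>c+\epsilon(t)$, then $\sigma X(u)>Z_{\lfloor u\rfloor}+c$, and the integrand is negative by Lemma \ref{lem:drift}. If $G(u)<-c-\epsilon(t)$, then $0<\sigma X(u)<Z_{\lfloor u\rfloor}-c$, and the integrand is positive. Since $G(0)=0$, it follows that $|G(t)|\le c+\epsilon(t)$. Thus $Z_{\lfloor t\rfloor}=\sigma X(t)+O(t^{1/3})$, and
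\[
\rho_n=\sqrt d\,Z_{\lfloor n/d\rfloor}+O(1)=\sigma\sqrt d\,X(n/d)+O(n^{1/3}).
\]
By Brownian scaling $\sqrt d\,X(\cdot/d)$ has the law of $X_2$. This proves Fact 2.\qed

\subsection{Proof of Fact 3}

Put $r_n=|w_n^+|$, $H_n=b_n-d\,y_n$ and $h_n=b_n/(2(d-1))$. Equation \eqref{eq:y} gives $H_0=0$ and
\begin{equation}\label{eq:H}
H_n=r_n-y_n,\qquad r_n=\frac{b_n}{2d}+\sigma^2(H_n+h_n).
\end{equation}
If $y_n\ge0$, then $\rho_n\le r_n\le b_n$. If $y_n<0$, then $\rho_n\le r_n+|y_n|=H_n$. This is part a).

We next examine a single step. Write $j=x_{n+1}$, and let $p_n$ be the conditional probability of $Y_{n+1}=j$. If $r_n>0$, put
\[
u=\frac{w_n^+}{r_n},\qquad\zeta=\langle u,\1_d\rangle\in[1,\sqrt d\,],\qquad
\kappa=\frac d{d-1+\zeta/\sqrt d}\in[1,2],
\]
so that $p_n=u^{(j)}/\zeta$. Define
\[
\xi_{n+1}=\kappa\big(u^{(j)}-\zeta\1_{\{Y_{n+1}=j\}}\big),\quad
\nu_n=\kappa^2u^{(j)}(\zeta-u^{(j)}),\quad \pi_n=u^{(j)}\zeta .
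\]
If $r_n=0$, put $\xi_{n+1}=\nu_n=\pi_n=0$. In both cases $\xi_{n+1}$ is bounded by $C$, and given $\cF_n$ it has mean $0$ and variance $\nu_n$.

\begin{lemma}\label{lem:one}
We have $|w_{n+1}-w_n|\le C$ and
\begin{align}
H_{n+1}-H_n&\le\xi_{n+1}+\frac C{1+r_n},\label{eq:dH}\\
\big|E[w_{n+1}-w_n\mid\cF_n]-(e_j-p_n\1_d)\big|&\le\frac C{1+r_n}+b_{n+1}-b_n,\label{eq:dw}\\
\nu_n&\le\frac1d+\Big(1-\frac2d\Big)\pi_n .\label{eq:nu}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta=R_{n+1}-R_n$. Let $y_n+\eta$ solve \eqref{eq:y} with $R_{n+1}$ in place of $R_n$ and with $b_n$ unchanged. Write $y_{n+1}=y_n+\eta+\eta'$. By Remark \ref{rem:2}\,2),
\[
|\eta|\le|\Delta|\le\sqrt d,\qquad (b_{n+1}-b_n)/d\le\eta'\le b_{n+1}-b_n\le C .
\]
Hence $H_{n+1}-H_n\le-d\,\eta$, and $w_{n+1}-w_n=\Delta+(\eta+\eta')\omega$ is bounded. Both \eqref{eq:dH} and \eqref{eq:dw} now follow from the estimate
\begin{equation}\label{eq:eta}
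|d\,\eta+\xi_{n+1}|\le C/(1+r_n).
\end{equation}
This is trivial for $r_n\le1$. Otherwise put $g=\Delta+\eta\omega$. Since $u$ is a nonnegative unit vector,
\[
r_n+\langle u,g\rangle\le|(w_n+g)^+|\le|w_n^++g|\le r_n+\langle u,g\rangle+\frac{|g|^2}{2r_n}.
\]
By the definition of $\eta$ we have $|(w_n+g)^+|=r_n-(d-1)\eta$. Therefore
\[
\big|\langle u,\Delta\rangle+(d-1+\zeta/\sqrt d)\,\eta\big|\le C/r_n .
\]
Multiplication by $\kappa$ gives \eqref{eq:eta}.

For \eqref{eq:nu} we may assume $r_n>0$. Put $c=1-2/d$ and $t=\zeta/\sqrt d\le1$. From $1/\kappa\ge2-\kappa$ and $(d-1)(\kappa-1)\le1-t$ we get
\[
0\le\kappa-\frac c\kappa\le1-c+(1+c)(\kappa-1)\le\frac2d(2-t).
\]
Maximising a quadratic in $u^{(j)}$ yields
\[
\nu_n-c\pi_n=(\kappa^2-c)\zeta u^{(j)}-\kappa^2(u^{(j)})^2
\le\frac{\zeta^2}4\Big(\kappa-\frac c\kappa\Big)^2\le\frac{t^2(2-t)^2}d\le\frac1d .\qedhere
\]
\end{proof}

By \eqref{eq:dH} there is a constant $C_0>0$ with $H_{m+1}-H_m\le C_0$ for all $m$. Call the time $m$ \emph{active} if $H_m+h_m>-C_0$. By \eqref{eq:H},
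\begin{equation}\label{eq:active}
1+r_m\ge b_m/C\qquad\text{for active }m .
\end{equation}
This is the purpose of the shift: at active times the drift term in \eqref{eq:dH} is at most $C/b_m$. Let $Q_n$ be the sum of $\nu_m$ over the active times $m<n$. A single $\nu_m$ can exceed $\sigma^2$, but the next lemma shows that this cannot persist.

\begin{lemma}
Fact 3\,b) holds.
\end{lemma}

\begin{proof}
For $w\in\R^d$ write $r=|w^+|$ and
\[
T(w,z)=\sum_l(w^{(l)}-z)^+,\qquad\Psi(w)=\int_0^\infty T(w,z)^2\,dz .
\]
We have $\int_0^\infty T(w,z)\,dz=r^2/2$ and $\Psi(w+t\1_d)=\int_{-t}^\infty T(w,z)^2\,dz$. Hence
\begin{equation}\label{eq:Psi}
0\le\partial_j\Psi(w)=2\int_0^{(w^{(j)})^+}T(w,z)\,dz\le r^2,\qquad
\langle\nabla\Psi(w),\1_d\rangle=T(w,0)^2 .
\end{equation}
Also $0\le\Psi\le Cr^3$. The gradient of $\Psi$ is locally Lipschitz, and the second derivatives are bounded by $Cr$ almost everywhere.

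Fix $n\ge1$ and put
\[
\Gamma(w)=\frac{\Psi(w)}{\sqrt n+r^2},\qquad\chi(w)=\frac{r^2}{\sqrt n+r^2},\qquad\chi_m=\chi(w_m).
\]
Since $\nabla r^2=2w^+$, the quotient rule gives $|\nabla\Gamma|\le C\chi$. It also bounds the second derivatives of $\Gamma$ almost everywhere by $Cr/(\sqrt n+r^2)\le Cn^{-1/4}$. So $\nabla\Gamma$ is Lipschitz with constant $Cn^{-1/4}$.

Let $j=x_{m+1}$. The vector $e_j-p_m\1_d$ is orthogonal to $w_m^+$, and $p_mT(w_m,0)^2=r_m^2\pi_m$. Thus \eqref{eq:Psi} yields
\[
\langle\nabla\Gamma(w_m),e_j-p_m\1_d\rangle\le\chi_m(1-\pi_m).
\]
Taylor's formula, Lemma \ref{lem:one} and the bound $\chi_m/(1+r_m)\le n^{-1/4}$ now give
\[
E[\Gamma(w_{m+1})-\Gamma(w_m)\mid\cF_m]\le\chi_m(1-\pi_m)+Cn^{-1/4}+C(b_{m+1}-b_m).
\]
We sum over $m<n$. Here $\Gamma(w_0)\le C$, $\Gamma(w_n)\ge0$, and the increments of $\Gamma(w_m)$ are bounded by $C$. By the Azuma--Hoeffding inequality, outside an event of probability at most $\exp(-\sqrt n/C)$,
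\[
\sum_{m<n}\chi_m\pi_m\le n+Cn^{3/4}.
\]
By \eqref{eq:nu} this implies $\sum_{m<n}\chi_m\nu_m\le\sigma^2n+Cn^{3/4}$. For active $m$, \eqref{eq:active} gives $1-\chi_m\le C\sqrt n/b_m^2\le C\sqrt n/(m+1)$. As $0\le\nu_m\le C$, we obtain
\[
Q_n\le\sum_{m<n}\chi_m\nu_m+C\sqrt n\log(n+1)\le\sigma^2n+Cn^{3/4}.
\]
The exceptional probabilities are summable over $n$, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{lemma}
Fact 3\,c) holds.
\end{lemma}

\begin{proof}
For $z\in\R$ and $h\ge0$ let
\[
U(z,h)=\exp(-\lambda h)\cosh\big(\lambda(z+h)^+\big).
\]
This function is nonincreasing in $h$, and it satisfies $U(z,h)\ge\frac12\exp(\lambda z)$ and $U(0,h)\le1$. In the variable $z$ it has a locally Lipschitz derivative, with $0\le U'\le\lambda U$ and $U''\le\lambda^2U$ almost everywhere. In particular $U(z+t,h)\le\exp(\lambda|t|)\,U(z,h)$.

Put $U_m=U(H_m,h_m)$. Since $h_m$ increases, $U_{m+1}\le U(H_{m+1},h_m)$. If $m$ is not active, then both $H_m+h_m$ and $H_{m+1}+h_m$ are nonpositive, so $U_{m+1}\le U_m$. If $m$ is active, then \eqref{eq:dH}, \eqref{eq:active} and Taylor's formula give
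\begin{align*}
E[U_{m+1}\mid\cF_m]&\le\exp(C\lambda/b_m)\,E[U(H_m+\xi_{m+1},h_m)\mid\cF_m]\\
&\le\exp(C\lambda/b_m)\,U_m\big(1+\tfrac12\lambda^2\exp(C\lambda)\,\nu_m\big)\\
&\le U_m\exp\big(\tfrac12\lambda^2\nu_m+C_1\lambda/b_m+C_1\lambda^3\big),
\end{align*}
where $C_1$ depends only on $d$. Therefore
\[
U_n\exp\Big(-\tfrac12\lambda^2Q_n-C_1\lambda\sum_{m<n}\frac1{b_m}-C_1\lambda^3n\Big)
\]
is a supermartingale with initial value at most $1$. Finally $\sum_{m<n}1/b_m\le C\sqrt{n/\ell(n)}$, which gives the required domination.
\end{proof}

This completes the proof of Fact 3, and with it the proofs of Theorems \ref{th:1}--\ref{th:3}.

\end{document}
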